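\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\EN}{\overline{\mathrm{E}}_N}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}

\title{\bf Limit Laws for Online Spectral Estimation\\ with Adaptive Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the limit laws of the forgetting factor periodogram, an online estimator of the spectral density function. Its Fourier transform was known to be asymptotically Gaussian for deterministic forgetting factors with $1-\lambda_t^2=o(t^{-a})$, $a>1$. We show that for deterministic factors the Gaussian limit holds if and only if the effective sample size diverges. For factors learned from the data it holds when $1-\lambda_t=o(1/t)$, and it can fail at order $1/t$. Beyond this threshold we identify all possible limits. They are exactly the laws with finite variance whose density $g$ relative to the Gaussian satisfies $Lg+g\ge0$, where $L$ is the Ornstein--Uhlenbeck generator. As a consequence, the Whittle likelihood ratio for the scale of the spectrum is itself a valid $p$-value, on average over time, under every online forgetting rule with diverging effective sample size. This calibration is sharp at every level. Only two moments are required of the process.
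\end{abstract}

\noindent{\it Keywords:} Periodogram, forgetting factors, Whittle likelihood, martingale approximation, occupation measures

\section{Introduction}

An algorithm that monitors a data stream has to decide how much of the past to keep. \emph{Forgetting factors} do this by multiplying the accumulated statistics by a number $\lambda_t\in(0,1]$ before each new observation is added. Because a good value is seldom known in advance, it is often learned from the stream itself \citep{anag,bodenham,jiang}. The weight of an observation then depends on that observation and on those that follow it. It is no longer clear what distribution the resulting statistics have, even when the stream is stationary.

We study this question for the spectral density function (SDF). Offline, the Fourier transform of a stationary series is asymptotically complex Gaussian when its cumulants are summable, with or without a fixed taper \citep{brillinger}. \citet{pw} obtained the untapered limit at almost every frequency under two moments and a regularity condition. Related theorems cover functional data \citep{ch} and random measures \citep{bjorklund}, and \citet{xiao} proved asymptotic normality of a single-pass estimator of the SDF. In all of these the weights do not depend on the data.

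The closest work is that of \citet{kac}, who introduced the \emph{forgetting factor periodogram} (FFP) and tuned its forgetting factor by gradient steps on a Whittle likelihood. Their Theorem 1 gives the Gaussian limit when cumulants of all orders are summable and $(\lambda_t)$ is deterministic and increasing, with $1-\lambda_t^2=o(t^{-a})$ for some $a>1$. That condition forces $\prod_t\lambda_t>0$, so even the first observation is never forgotten. The theorem also does not cover factors learned from the data.

We remove both restrictions. In Section 2 we give a necessary and sufficient condition for the Gaussian limit under deterministic forgetting. In Section 3 we find the rate at which adaptive forgetting starts to destroy that limit, and present our main result, a complete description of the laws that can replace it. In Section 4 we derive a sharp calibration of the Whittle likelihood ratio that requires no knowledge of the forgetting rule. Formal statements and proofs are set out in Appendices A--D.

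\section{Forgetting Factor Periodogram}

\subsection{Definitions and recursions}

Let $\{X_t\}$ be a real, zero-mean, strictly stationary process with SDF $S(f)$. Given $\lambda_t\in(0,1]$, put $h_{T,t}=\prod_{s=t}^{T-1}\lambda_s$ for $1\le t\le T$, and $h_{T,t}=0$ otherwise. The FFP is $\widehat S_T(f)=|J_T(f)|^2/C_T$, where
\[
J_T(f)=\sum_{t=1}^T h_{T,t}X_te^{-i2\pi ft},\qquad C_T=\sum_{t=1}^T h_{T,t}^2 .
\]
We call $C_T\in[1,T]$ the \emph{effective sample size}. Since $J_T(-f)=\overline{J_T(f)}$, we fix frequencies $0<f_1<\dots<f_K<1/2$, and we assume $S(f_k)>0$. Define
\[
\xi_t=\left(\frac{X_te^{-i2\pi f_kt}}{\sqrt{S(f_k)}}\right)_{k=1}^K,\qquad
Z_T=\frac1{\sqrt{C_T}}\sum_{t=1}^Th_{T,t}\xi_t,\qquad
R_T=|Z_T|^2=\sum_{k=1}^K\frac{\widehat S_T(f_k)}{S(f_k)} .
\]
We identify $\C^K$ with $\mathbb R^{2K}$. We write $\gamma(dz)=\pi^{-K}e^{-|z|^2}dz$ for the law of $K$ independent $\mathcal{CN}(0,1)$ variables, and $\Rightarrow$ for weak convergence. The conclusion of \citet[Theorem 1]{kac} is then $Z_T\Rightarrow\gamma$.

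The definitions give $C_{T+1}=\lambda_T^2C_T+1$, and hence
\begin{align}
C_{T+1}&=C_T+1-\kappa_T,\qquad \kappa_T=(1-\lambda_T^2)C_T\ge0,\label{eq:C}\\
Z_{T+1}&=\left(1-C_{T+1}^{-1}\right)^{1/2}Z_T+C_{T+1}^{-1/2}\,\xi_{T+1}.\label{eq:Z}
\end{align}

\subsection{Deterministic forgetting}

For deterministic forgetting factors, Theorem \ref{thm:gauss} in Appendix A shows that
\[
Z_T\Rightarrow\gamma\quad\text{if and only if}\quad C_T\to\infty .
\]
It is therefore enough that $\lambda_t\to1$, at any speed and without monotonicity. Even this is not necessary: one may take $\lambda_t=1/2$ at perfect squares and $\lambda_t=1$ elsewhere.

The equivalence holds under the cumulant condition of \citet{kac} (Assumption \ref{as:cum}). It also holds, at almost all frequencies, under the two-moment condition of \citet{pw} (see Assumption \ref{as:mart}).

\section{Adaptive Forgetting}

Let $\F_t$ represent the history of the stream up to time $t$. An \emph{online rule} is a sequence $(\lambda_t)$ in which $\lambda_t$ is measurable with respect to $\mathcal G_t=\F_t\vee\sigma(U)$, where $U$ is a source of randomness independent of the stream. Any gradient scheme that keeps $\lambda_t$ in $(0,1]$ is an online rule.

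Our results on online rules use a condition of the type introduced by \citet{gordin} (Assumption \ref{as:gordin}). It needs two moments. It covers causal ARMA processes and long-memory fractionally integrated noise, with i.i.d.\ innovations, as well as many nonlinear models.

\subsection{The threshold for a Gaussian limit}

Theorem \ref{thm:gauss} also shows that $Z_T\Rightarrow\gamma$ whenever
\[
t(1-\lambda_t)\to0\quad\text{almost surely},
\]
however the factors depend on the data. The rate is sharp. For every sufficiently small $b>0$, Proposition \ref{prop:critical} gives an online rule with $1-\lambda_t\le b/t$ for which the Gaussian limit fails.

\subsection{The class of limit laws}

Recursion \eqref{eq:Z} resembles an Euler step, of length $1/C_{T+1}$, for the Ornstein--Uhlenbeck process with generator
\[
L=\tfrac14\Delta-\tfrac12\,z\cdot\nabla
\]
and invariant law $\gamma$. An online rule chooses the step length, so it can pass quickly through some regions and linger in others. Its freedom is limited by \eqref{eq:C}: the effective sample size can fall quickly, but it can rise by at most one per observation. This constraint leads to the following class.

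\begin{definition}
Let $\A$ be the set of probability laws $\nu$ on $\C^K$ with finite second moment such that
\[
\int(\psi+L\psi)\,d\nu\ge0\qquad\text{for all nonnegative }\psi\in C_c^\infty(\C^K).
\]
\end{definition}

Every $\nu\in\A$ has a density $g$ with respect to $\gamma$ (Lemma \ref{lem:structure}), and the condition says that $Lg+g\ge0$ in the sense of distributions. Our main result, Theorem \ref{thm:main} in Appendix C, is the following. If $\delta_t\in(0,1)$, $\delta_t\to0$ and $t\delta_t\to\infty$, then
\begin{equation}\label{eq:main}
\bigl\{\nu:\ Z_T\Rightarrow\nu\text{ under some online rule with }1-\lambda_t^2\le\delta_t\text{ for all }t\bigr\}=\A .
\end{equation}
The answer depends neither on the process nor on $(\delta_t)$. For example, a bound of order $1/(t\log t)$ on $1-\lambda_t$ permits only the Gaussian limit, while a bound of order $(\log t)/t$ permits all of $\A$.

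For a general rule, $Z_T$ need not converge. We therefore also consider the time-averaged laws
\[
\nu_N=\frac1N\sum_{T=1}^N\Law(Z_T).
\]
Whenever $C_T\to\infty$ in probability, these are tight and all their limit points lie in $\A$ (Proposition \ref{prop:nec}).

Several ideas in the proof have precedents. \citet{lp} study averaged laws of Euler schemes with deterministic decreasing steps. Describing a controlled process by linear constraints on its occupation measure is a standard method in stochastic control \citep{ks}. The uniqueness step is a ground state argument of the kind found in \citet{pinsky}.

\section{Whittle Inference under Adaptive Forgetting}

Consider the scale family $\{\theta S(f):\theta>0\}$. Up to a constant, its Whittle log-likelihood at $f_1,\dots,f_K$ is $-K\log\theta-R_T/\theta$. The likelihood ratio for the true value $\theta=1$ is thus $\Lambda(R_T)$, where
\[
\Lambda(r)=(r/K)^Ke^{K-r}.
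\]
Theorem \ref{thm:p} in Appendix D shows that every online rule with $C_T\to\infty$ in probability satisfies
\begin{equation}\label{eq:p}
\limsup_{N\to\infty}\frac1N\sum_{T=1}^N\Prob\{\Lambda(R_T)\le\alpha\}\le\alpha,\qquad 0<\alpha<1 .
\end{equation}
Equivalently, $-2\log\Lambda(R_T)$ may be compared with a $\chi^2_2$ distribution. Without adaptation and for large $K$ the reference is $\chi^2_1$, so in the worst case learning the forgetting factor costs one degree of freedom. The theorem also covers rules that merely stay close to one, with an error that vanishes as their range shrinks.

The bound is attained at all levels simultaneously by each of the two limit laws
\begin{equation}\label{eq:extreme}
\nu_+(dz)\propto(|z|^2-K)_+\,\gamma(dz),\qquad \nu_-(dz)\propto(K-|z|^2)_+\,\gamma(dz).
\end{equation}
The sphere $|z|^2=K$ corresponds to the critical square-root boundary in the first passage problems of \citet{breiman} and \citet{shepp}.

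For a single frequency, take $K=1$; the rule may still use all the data. The limit law of $\widehat S_T(f)/S(f)$ can then have any mean in $[3-e,\,3]$, and no other. The classical test of nominal level $p<1/e$ rejects when this ratio exceeds $\log(1/p)$. Its worst long-run rejection rate is exactly $e\,p\log(1/p)$. The same expression arises in a different problem, as a bound on Bayes factors \citep{vovk,sellke}. Table \ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Nominal level & Classical threshold & Its worst rejection rate & Sharp threshold\\
\midrule
0.05 & 3.00 & 0.407 & 5.74\\
0.01 & 4.61 & 0.125 & 7.64\\
0.001 & 6.91 & 0.019 & 10.23\\
\bottomrule
\end{tabular}
\caption{Upper thresholds for $\widehat S_T(f)/S(f)$. The last column is the root $x>1$ of $xe^{1-x}=p$, where $p$ is the nominal level.}
\label{tab}
\end{table}

Inequality \eqref{eq:p} controls the expected proportion of times at which a true hypothesis is rejected, not the probability of ever rejecting it. It applies to the gradient rule of \citet{kac} whenever the effective sample size diverges. We do not determine which member of $\A$, if any, that particular rule selects.

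\appendix

\section{Gaussian Limits of the Forgetting Factor Periodogram}

Throughout, $c$ denotes a finite constant that may change from line to line.

\begin{assumption}\label{as:cum}
All moments of $X_0$ are finite and, for every $r\ge2$,
\[
\sum_{u_1,\dots,u_{r-1}}|\operatorname{cum}(X_{u_1},\dots,X_{u_{r-1}},X_0)|<\infty.
\]
\end{assumption}

\begin{assumption}\label{as:mart}
(i) $\E X_0^2<\infty$ and $X_t=F(\varepsilon_t,\varepsilon_{t-1},\dots)$ for a stationary ergodic real sequence $\{\varepsilon_t\}$, possibly $\{X_t\}$ itself. We set $\F_t=\sigma(\varepsilon_s:s\le t)$. The shift of $\{\varepsilon_t\}$ has no eigenvalue of the form $e^{i2\pi(f_k+f_l)}$, or of the form $e^{i2\pi(f_k-f_l)}$ with $k\ne l$.

(ii) For each $k$ there are square-integrable complex variables $D_{k,t}=F_k(\varepsilon_t,\varepsilon_{t-1},\dots)$ with $\E[D_{k,t}\mid\F_{t-1}]=0$ and
\[
\E\Bigl|\sum_{t=1}^n(X_t-D_{k,t})e^{-i2\pi f_kt}\Bigr|^2=o(n).
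\]
\end{assumption}

Under Assumption \ref{as:mart}, $S(f_k)$ means the limit of the expected periodogram, which is $\E|D_{k,0}|^2$. This agrees with the SDF at its Lebesgue points. We write
\[
\eta_t=\bigl(D_{k,t}e^{-i2\pi f_kt}/\sqrt{S(f_k)}\bigr)_{k=1}^K .
\]
The sequence $|\eta_t|$ is stationary and $\E|\eta_t|^2=K$.

The eigenvalue condition always holds if $\{\varepsilon_t\}$ is weakly mixing, for example i.i.d., and in general there are only countably many eigenvalues. \citet[equation (4.7)]{pw} prove that (ii) holds at almost every frequency if $\E[X_0\mid\F_{-\infty}]=0$. For such processes Assumption \ref{as:mart} therefore holds for almost every $(f_1,\dots,f_K)$.

\begin{assumption}\label{as:gordin}
Assumption \ref{as:mart}(i) holds, and $\sum_{u\ge1}e^{-i2\pi f_ku}\,\E[X_u\mid\F_0]$ converges in $L^2$ for each $k$.
\end{assumption}

This implies Assumption \ref{as:mart}. Indeed, let $B_t=\sum_{u>t}\E[\xi_u\mid\F_t]$. Then $|B_t|$ is stationary and square integrable, and
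\begin{equation}\label{eq:cob}
\xi_t=\eta_t+B_{t-1}-B_t
\end{equation}
defines martingale differences $\eta_t$ of the required form. The series converges if $\sum_u\|\E[X_u\mid\F_0]\|_2<\infty$. By summation by parts, it also converges for causal linear processes with i.i.d.\ innovations and square-summable, eventually monotone coefficients.

\begin{lemma}\label{lem:hardy}
Let $(\lambda_t)$ be deterministic with $C_T\to\infty$. Let $\{V_t\}$ be a complex process such that $\E[V_{t+u}\overline{V_t}]$ does not depend on $t$ and $\E|\sum_{t=1}^nV_t|^2=o(n)$. Then $\E|\sum_th_{T,t}V_t|^2=o(C_T)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the spectral measure of $\{V_t\}$. For $|x|\le1/(2n)$ we have $|\sum_{t=1}^ne^{i2\pi xt}|\ge2n/\pi$. Hence $\epsilon_n=n\,\sigma\{|x|\le1/(2n)\}\to0$, and in particular $\sigma\{0\}=0$.

The sequence $a_j=h_{T,T+1-j}$, $j\ge1$, is nonincreasing. Put $A_n=a_1+\dots+a_n$. For $1/(4n)<|x|\le1/(2n)$, summation by parts gives
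\[
\Bigl|\sum_ja_je^{i2\pi xj}\Bigr|\le A_n+\frac{a_{n+1}}{|\sin\pi x|}\le3A_n .
\]
It follows that
\[
\E\Bigl|\sum_th_{T,t}V_t\Bigr|^2\le9\sum_{n\in\{1,2,4,8,\dots\}}\epsilon_n\frac{A_n^2}{n}.
\]
Each $A_n^2/n$ is at most $n$, so any fixed number of terms contributes $O(1)$. Also $A_n^2/n\le4\sum_{j=n}^{2n-1}(A_j/j)^2$, and Hardy's inequality gives $\sum_j(A_j/j)^2\le4C_T$. The terms with $n\ge n_0$ thus contribute at most $144\,C_T\sup_{n\ge n_0}\epsilon_n$.
\end{proof}

\begin{lemma}\label{lem:erg}
Under Assumption \ref{as:mart}, regard $\eta_t$ as a vector in $\mathbb R^{2K}$ and put $\Gamma_t=\eta_t\eta_t^\top-I/2$. Then
\[
\omega(\ell)=\sup_m\E\Bigl\|\frac1\ell\sum_{t=m+1}^{m+\ell}\Gamma_t\Bigr\|\to0\qquad\text{as }\ell\to\infty.
\]
\end{lemma}

\begin{proof}
The entries of $\Gamma_t$ are linear combinations of the real and imaginary parts of $|\eta_{t,k}|^2-1$, of $\eta_{t,k}\eta_{t,l}$, and of $\eta_{t,k}\overline{\eta_{t,l}}$ with $k\neq l$. The first is stationary with mean zero. The others are integrable stationary sequences multiplied by $e^{-i2\pi(f_k\pm f_l)t}$. By the mean ergodic theorem and the eigenvalue condition, the averages of all three tend to zero in $L^1$. The $L^1$ norms of these averages do not depend on $m$.
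\end{proof}

\begin{theorem}\label{thm:gauss}
Suppose that Assumption \ref{as:cum} or Assumption \ref{as:mart} holds.
\begin{enumerate}
\item[(a)] If $(\lambda_t)$ is deterministic and $C_T\to\infty$, then $Z_T\Rightarrow\gamma$.
\item[(b)] For arbitrary random $(\lambda_t)$, if $Z_T\Rightarrow\gamma$ then $C_T\to\infty$ in probability.
\item[(c)] For arbitrary random $(\lambda_t)$, if $t(1-\lambda_t)\to0$ almost surely then $Z_T\Rightarrow\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under Assumption \ref{as:cum} we use the cumulant method, as in \citet{brillinger} and \citet{kac}. For $r\ge3$, H\"older's inequality gives
\[
\sum_th_{T,t+u_1}\cdots h_{T,t+u_{r-1}}h_{T,t}\le\sum_th_{T,t}^r\le C_T .
\]
Joint cumulants of order $r$ of the variables $C_T^{-1/2}J_T(\pm f_k)$ are therefore $O(C_T^{1-r/2})$ and tend to zero. For $f,f'\in\{\pm f_1,\dots,\pm f_K\}$,
\[
\E[J_T(f)J_T(f')]=\sum_u\E[X_uX_0]\,e^{-i2\pi fu}\sum_th_{T,t+u}h_{T,t}e^{-i2\pi(f+f')t}.
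\]
The taper has total variation 2, so replacing $h_{T,t+u}$ by $h_{T,t}$ changes the inner sum by at most $2\min(|u|,C_T)$. By dominated convergence the expression equals $S(f)\sum_th_{T,t}^2e^{-i2\pi(f+f')t}+o(C_T)$. The last sum is $C_T$ if $f'=-f$. Otherwise its modulus is at most $1/|\sin\pi(f+f')|$, by summation by parts. All cumulants of $Z_T$ thus converge to those of $\gamma$.

Under Assumption \ref{as:mart}, Lemma \ref{lem:hardy} allows us to replace $\xi_t$ by $\eta_t$. With $a_\ell=h_{T,T+1-\ell}$,
\[
\E\Bigl\|\sum_th_{T,t}^2\Gamma_t\Bigr\|\le\sum_{\ell\ge1}(a_\ell^2-a_{\ell+1}^2)\,\ell\,\omega(\ell)=o(C_T),
\]
because $\sum_\ell(a_\ell^2-a_{\ell+1}^2)=1$ and $\sum_\ell(a_\ell^2-a_{\ell+1}^2)\ell=C_T$. The Lindeberg sum of the array $C_T^{-1/2}h_{T,t}\eta_t$ is at most $\E[|\eta_0|^2\ind\{|\eta_0|>\epsilon\sqrt{C_T}\}]\to0$. A martingale difference array that satisfies the Lindeberg condition, and whose sum of squares converges in probability to a constant $v$, has sums converging to $\mathcal N(0,v)$ \citep{mcleish}. Applying this to each real projection proves (a).

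(b) Let $I_T$ and $I_T'$ be the moduli of the imaginary parts of $e^{i2\pi f_1(T+1)}Z_{T,1}$ and $e^{i2\pi f_1(T+1)}Z_{T+1,1}$. Since $X_{T+1}$ is real, \eqref{eq:Z} gives $I_T'=(1-1/C_{T+1})^{1/2}I_T$. By rotation invariance of $\gamma$, both converge in law to $|\mathcal N(0,1/2)|$. The nonnegative variable $\arctan I_T-\arctan I_T'$ therefore has mean tending to zero. As $I_T$ is tight in $(0,\infty)$, it follows that $1/C_{T+1}\to0$ in probability.

(c) Let $W_T=\xi_1+\dots+\xi_T$. Then $\E|W_t|^2\le ct$, and $W_T/\sqrt T\Rightarrow\gamma$ by (a). Summation by parts and \eqref{eq:C} give
\begin{equation}\label{eq:parts}
\sum_th_{T,t}\xi_t=W_T-\sum_{t<T}(1-\lambda_t)h_{T,t+1}W_t,\qquad T-C_T=\sum_{t<T}(1-\lambda_t^2)C_t .
\end{equation}
The second identity shows that $C_T/T\to1$. The variables $T^{-1/2}\sum_{t<T}|W_t|/t$ are bounded in $L^1$, and $\sup_{t\ge m}t(1-\lambda_t)\to0$ almost surely as $m\to\infty$. The first identity therefore gives $\sum_th_{T,t}\xi_t=W_T+o_P(\sqrt T)$.
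\end{proof}

\begin{proposition}\label{prop:critical}
Under Assumption \ref{as:gordin}, let $w_t=\ind\{|W_t|^2>Kt\}$ and $\lambda_t=1-bw_t/t$. For all sufficiently small $b>0$ we have $\limsup_T\E R_T<K$. In particular, $Z_T$ does not converge in law to $\gamma$.
\end{proposition}

\begin{proof}
Take $b\le1/4$. Implied constants below do not depend on $b$, $t$ or $T$. We have $0\le1-h_{T,t+1}\le b\log(T/t)$ and $\sum_{t<T}t^{-1/2}\log(T/t)\le4\sqrt T$. By \eqref{eq:parts}, $1-2b\le C_t/t\le1$, and
\[
\Bigl\|\sum_th_{T,t}\xi_t-W_T+b\sum_{t<T}\frac{w_tW_t}t\Bigr\|_2=O(b^2\sqrt T),\qquad
\frac T{C_T}=1+\frac{2b}T\sum_{t<T}w_t+O(b^2).
\]
Consequently
\[
\E R_T=\frac{\E|W_T|^2}T+\frac{2b}T\sum_{t<T}\E\Bigl[w_t\Bigl(\frac{|W_T|^2}T-\frac{W_T\cdot W_t}t\Bigr)\Bigr]+O(b^2).
\]
By \eqref{eq:cob} and Lemma \ref{lem:erg}, uniformly in $t<T$,
\[
\E[w_tW_t\cdot(W_T-W_t)]=O(\sqrt t),\qquad \E[w_t|W_T-W_t|^2]=K(T-t)\E w_t+o(T).
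\]
The $t$-th summand is therefore $-(1-t/T)\,\E(|W_t|^2/t-K)_++O(t^{-1/2})+o(1)$. Since $W_t/\sqrt t\Rightarrow\gamma$, Fatou's lemma gives
\[
\limsup_T\E R_T\le K-b\int(|z|^2-K)_+\,d\gamma+O(b^2),
\]
which is less than $K$ for small $b$. If $Z_T\Rightarrow\gamma$, Fatou's lemma would give $\liminf_T\E R_T\ge K$.
\end{proof}

\section{Constraints on the Limit Laws of Online Rules}

In this appendix Assumption \ref{as:gordin} holds and $(\lambda_t)$ is an online rule, which may depend on the horizon $N$. We write $\EN[V_T]=N^{-1}\sum_{T=1}^N\E V_T$ and assume that
\begin{equation}\label{eq:large}
\EN[1/C_T]\to0\qquad\text{as }N\to\infty .
\end{equation}
For a single rule this holds if $C_T\to\infty$ in probability. Let $Y_T=C_T^{-1/2}\sum_th_{T,t}\eta_t$, which satisfies \eqref{eq:Z} with $\eta$ in place of $\xi$. Note that $C_{T+1}$ is $\mathcal G_T$-measurable and $\E[\eta_{T+1}\mid\mathcal G_T]=0$.

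\begin{definition}
Let $\D$ be the set of functions $\phi(z)=a|z|^2+b+\psi(z)$ with $a,b\in\mathbb R$ and $\psi\in C_c^\infty$.
\end{definition}

Since $L|z|^2=K-|z|^2$, the function $\phi+L\phi$ is bounded and Lipschitz for every $\phi\in\D$.

\begin{lemma}\label{lem:cob}
$\EN|Z_T-Y_T|\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:cob},
\[
\sqrt{C_T}\,(Z_T-Y_T)=\sum_{t=0}^{T-1}(h_{T,t+1}-h_{T,t})B_t-B_T .
\]
The weights in the sum are nonnegative and add to one. Fix $M>0$, and put $b_t=(|B_t|-M)_+$ and $A_T=\sum_{t=0}^{T-1}(h_{T,t+1}-h_{T,t})b_t$. Then
\[
|Z_T-Y_T|\le2M/\sqrt{C_T}+b_T+A_T/\sqrt{C_T}.
\]
With the convention $\lambda_0=A_0=C_0=0$, we have $A_{T+1}=\lambda_TA_T+(1-\lambda_T)b_T$ for $T\ge0$.

For $\rho>0$ let $V_T=(A_T-\rho\sqrt{C_T})_+^2$. Since $\sqrt{C_{T+1}-1}=\lambda_T\sqrt{C_T}$, convexity gives
\[
\bigl(A_{T+1}-\rho\sqrt{C_{T+1}-1}\bigr)_+^2\le\lambda_TV_T+(1-\lambda_T)b_T^2\le V_T+b_T^2 .
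\]
The derivative of $x\mapsto(A_{T+1}-\rho\sqrt x)_+^2$ is $-\rho(A_{T+1}/\sqrt x-\rho)_+$. Integrating it over $[C_{T+1}-1,C_{T+1}]$, we obtain
\[
V_{T+1}\le V_T+b_T^2-\rho\bigl(A_{T+1}/\sqrt{C_{T+1}}-\rho\bigr).
\]
Summing over $T$ gives $\EN[A_T/\sqrt{C_T}]\le\rho+\E b_0^2/\rho$. Optimising over $\rho$ and using \eqref{eq:large}, we find $\limsup_N\EN|Z_T-Y_T|\le3\|b_0\|_2$. This tends to zero as $M\to\infty$.
\end{proof}

\begin{lemma}\label{lem:avg}
For each $N$ let $a_T$, $1\le T\le N+1$, be $\mathcal G_T$-measurable variables. Suppose they are bounded uniformly in $T$ and $N$, and that $\EN|a_{T+1}-a_T|\to0$. Then for every $\psi\in C_c^\infty$,
\[
\EN\Bigl[a_T\bigl\{C_{T+1}\bigl(\psi(Y_{T+1})-\psi(Y_T)\bigr)-L\psi(Y_T)\bigr\}\Bigr]\to0 .
\]
\end{lemma}

\begin{proof}
For $\epsilon\in(0,1]$ and $x,y\in\mathbb R^{2K}$, put $y'=\sqrt{1-\epsilon}\,y$ and $m(\epsilon,x)=\min\{1,\sqrt\epsilon(1+|x|)\}$. Uniformly in $y$,
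\[
|\psi(y')-\psi(y)+\tfrac\epsilon2\,y\cdot\nabla\psi(y)|\le c\epsilon^2,\qquad\|\nabla^2\psi(y')-\nabla^2\psi(y)\|\le c\epsilon .
\]
Indeed, for $\epsilon\le1/2$ the left sides vanish outside a fixed compact set, and for $\epsilon>1/2$ they are bounded. Taylor expansion at $y'$ now gives
\[
\frac{\psi(y'+\sqrt\epsilon x)-\psi(y)}\epsilon=L\psi(y)+\frac{\nabla\psi(y')\cdot x}{\sqrt\epsilon}+\tfrac12\operatorname{tr}\bigl\{\nabla^2\psi(y)(xx^\top-I/2)\bigr\}+r,
\]
where $|r|\le c(1+|x|^2)m(\epsilon,x)$. We also have $\|\nabla^2\psi(y'+\sqrt\epsilon x)-\nabla^2\psi(y)\|\le c\,m(\epsilon,x)$.

Take $\epsilon=1/C_{T+1}$, $y=Y_T$ and $x=\eta_{T+1}$, and multiply by $a_T$. The gradient term has mean zero. By \eqref{eq:large} and uniform integrability of $|\eta_t|^2$,
\[
\EN\bigl[(1+|\eta_{T+1}|^2)\,m(1/C_{T+1},\eta_{T+1})\bigr]\to0 .
\]
Thus the remainder is negligible, and the bounded matrices $H_T=a_T\nabla^2\psi(Y_T)$ satisfy $\EN\|H_{T+1}-H_T\|\to0$.

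It remains to treat the trace term. Divide $\{1,\dots,N\}$ into blocks of length $\ell$, and replace $H_T$ by its value at the start of its block. For any $M>0$ this gives
\[
\bigl|\EN\operatorname{tr}(H_T\Gamma_{T+1})\bigr|\le c\Bigl(\omega(\ell)+\frac\ell N+M\ell\,\EN\|H_{T+1}-H_T\|+\sup_t\E\bigl[\|\Gamma_t\|\ind\{\|\Gamma_t\|>M\}\bigr]\Bigr).
\]
Let $N\to\infty$, and then $M,\ell\to\infty$.
\end{proof}

\begin{lemma}\label{lem:balance}
For every $\phi\in\D$,
\[
\frac1N\E[C_{N+1}\phi(Y_{N+1})]+\EN[\kappa_T\phi(Y_T)]=\int(\phi+L\phi)\,d\nu_N+o(1).
\]
In particular, $\liminf_N\int(\phi+L\phi)\,d\nu_N\ge0$ if $\phi\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:C},
\[
C_{T+1}\phi(Y_{T+1})-C_T\phi(Y_T)+\kappa_T\phi(Y_T)=\phi(Y_T)+C_{T+1}\bigl(\phi(Y_{T+1})-\phi(Y_T)\bigr).
\]
Apply $\EN$. The left side telescopes to the left side of the lemma, up to $O(1/N)$. By linearity, there are three cases for the right side. If $\phi=1$, it equals $1=\phi+L\phi$. If $\phi=|z|^2$, its mean is $K=\phi+L\phi$, because $\sqrt{C_{T+1}}\,Y_{T+1}=\sqrt{C_{T+1}-1}\,Y_T+\eta_{T+1}$. If $\phi\in C_c^\infty$, use Lemma \ref{lem:avg} with $a_T=1$, and then Lemma \ref{lem:cob} to replace $Y_T$ by $Z_T$.
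\end{proof}

\begin{lemma}\label{lem:test}
For $0<\alpha<\alpha'<1$ there is a nonnegative $\phi\in\D$ with
\[
\phi(z)+L\phi(z)\le1-\frac1{\alpha'}\ind\{\Lambda(|z|^2)\le\alpha\}.
\]
\end{lemma}

\begin{proof}
The function $\Lambda$ increases from 0 to 1 on $[0,K]$ and then decreases to 0. Choose a smooth $\chi$, nondecreasing on $[0,K]$ and nonincreasing on $[K,\infty)$, with $\chi=0$ where $\Lambda\le\alpha$ and $\chi=1$ where $\Lambda\ge\alpha'$. Define $\Phi$ by
\[
\Phi''(r)=\frac{\chi(r)}{r\Lambda(r)},\qquad\Phi(K)=\Phi'(K)=0 .
\]
Then $\Phi$ is nonnegative, and affine near $0$ and near infinity. Hence $\phi(z)=\Phi(|z|^2)$ belongs to $\D$.

We have $(\phi+L\phi)(z)=H(|z|^2)$, where $H=r\Phi''+(K-r)\Phi'+\Phi$ and $H(K)=1$. Since $r\Lambda'=(K-r)\Lambda$,
\[
H'=r\Phi'''+(K+1-r)\Phi''=\frac{(r\Lambda\Phi'')'}\Lambda=\frac{\chi'}\Lambda .
\]
Wherever $\chi'\ne0$ we have $\Lambda\le\alpha'$. Integrating away from $K$ in either direction gives $H\le1-(1-\chi)/\alpha'$.
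\end{proof}

We shall use the following \emph{cut-off argument}. Let $\zeta\in C_c^\infty$ take values in $[0,1]$ and equal one near the origin, and put $\zeta_n(z)=\zeta(z/n)$. Let $\phi$ belong to $\D$, or to the space $C_b^\infty$ of bounded smooth functions with bounded derivatives. Then $|L(\zeta_n\phi)|\le c(1+|z|^2)$ uniformly in $n$. Hence $\int L(\zeta_n\phi)\,d\nu\to\int L\phi\,d\nu$ for every finite measure $\nu$ with finite second moment.

\begin{proposition}\label{prop:nec}
Under \eqref{eq:large}, inequality \eqref{eq:p} holds, the sequence $(\nu_N)$ is tight, and its limit points belong to $\A$. Moreover, every $\nu\in\A$ satisfies
\begin{equation}\label{eq:tail}
\nu\{z:\Lambda(|z|^2)\le\alpha\}\le\alpha,\qquad0<\alpha<1 .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:balance} to the function in Lemma \ref{lem:test} and let $\alpha'\downarrow\alpha$. This gives \eqref{eq:p}, and hence tightness. Any limit point $\nu$ satisfies $\nu\{|z|^2>x\}\le\Lambda(x)$ for $x>K$, so it has finite second moment. Lemma \ref{lem:balance} then shows that $\nu\in\A$.

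For an arbitrary $\nu\in\A$, the cut-off argument extends the defining inequality to nonnegative $\phi\in\D$. Lemma \ref{lem:test} now gives \eqref{eq:tail}.
\end{proof}

\section{Online Rules with a Prescribed Limit Law}

Let
\[
P_s\psi(x)=\int\psi\bigl(e^{-s/2}x+\sqrt{1-e^{-s}}\,z\bigr)\gamma(dz),\qquad G_\beta=\int_0^\infty e^{-\beta s}P_s\,ds\quad(\beta>0)
\]
be the semigroup and resolvent of $L$. With respect to $\gamma$, the operator $P_s$ has the Mehler kernel
\[
M_s(x,z)=(1-e^{-s})^{-K}\exp\Bigl\{|z|^2-\frac{|z-e^{-s/2}x|^2}{1-e^{-s}}\Bigr\},
\]
which is positive and symmetric. In particular $M_s(x,z)\le(1-e^{-s})^{-K}e^{|x|^2}$. Both $P_s$ and $G_\beta$ are bounded and self-adjoint on $L^2(\gamma)$, and both map $C_b^\infty$ into itself. On $C_c^\infty$ they commute with $L$, and $LG_\beta=\beta G_\beta-I$.

\begin{definition}\label{def:tame}
A probability law $\nu=g\gamma$ is \emph{tame} if $0<g\in L^2(\gamma)$ and there is a bounded continuous $q\ge0$ such that
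\[
\int(\psi+L\psi)\,d\nu=\int q\psi\,d\nu\qquad\text{for all }\psi\in C_c^\infty .
\]
\end{definition}

\begin{lemma}\label{lem:structure}
Every $\nu\in\A$ has a density in $L^2(\gamma)$ and is a weak limit of tame laws.
\end{lemma}

\begin{proof}
The functional $\psi\mapsto\int(\psi+L\psi)\,d\nu$ is positive on $C_c^\infty$, so it is given by a Radon measure $\mu$. By the cut-off argument, $\mu$ has mass one and the representation extends to $C_b^\infty$. For $0\le\psi\in C_c^\infty$,
\[
\frac d{ds}\Bigl(e^s\int P_s\psi\,d\nu\Bigr)=e^s\int P_s\psi\,d\mu\ge0 .
\]
Thus $\nu\le e\,\nu P_1$ as measures. For measurable $\psi\ge0$, the Cauchy--Schwarz inequality and the bound on $M_1$ give $P_1\psi(x)\le ce^{|x|^2/2}\|\psi\|_{L^2(\gamma)}$. By \eqref{eq:tail}, $e^{|x|^2/2}$ is $\nu$-integrable. Hence $\int\psi\,d\nu\le c\|\psi\|_{L^2(\gamma)}$, so $\nu=g\gamma$ with $g\in L^2(\gamma)$.

Let $Q_n=nG_nP_{1/n}$, a Markov operator. Then $\nu Q_n\Rightarrow\nu$, and $\nu Q_n$ has density $Q_ng\in L^2(\gamma)$. For $\psi\in C_c^\infty$,
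\[
\int(\psi+L\psi)\,d(\nu Q_n)=\int(Q_n\psi+LQ_n\psi)\,d\nu=\int\psi\,d(\mu Q_n).
\]
If $\psi\ge0$, then $LQ_n\psi=n(Q_n\psi-P_{1/n}\psi)\le nQ_n\psi$. Hence $\mu Q_n\le(1+n)\,\nu Q_n$. Both measures are mixtures of Gaussians with a fixed covariance, so they have positive continuous densities. The ratio $q=d(\mu Q_n)/d(\nu Q_n)$ is therefore bounded and continuous, and $\nu Q_n$ is tame.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $g$ and $q$ be as in Definition \ref{def:tame}, and let $0\le u\in L^2(\gamma)$. Suppose that
\[
\int\{L\psi+(1-q)\psi\}\,u\,d\gamma=\int\psi\,d\theta\qquad\text{for all }\psi\in C_c^\infty,
\]
where $\theta$ or $-\theta$ is a finite positive measure. Then $\theta=0$ and $u$ is a constant multiple of $g$.
\end{lemma}

\begin{proof}
Put $\beta=1+\|q\|_\infty$, $G=G_\beta$ and $w=\beta+1-q>0$. Inner products are in $L^2(\gamma)$. By the cut-off argument we may take $\psi=G\chi$ with $\chi\in C_c^\infty$, which gives
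\[
\langle\chi,\,G(wu)-u\rangle=\int G\chi\,d\theta .
\]
Thus $G(wu)-u$ has constant sign. The same calculation for $g$ gives $G(wg)=g$, and so
\[
\langle G(wu)-u,\,wg\rangle=\langle wu,g\rangle-\langle u,wg\rangle=0 .
\]
Since $wg>0$, we have $G(wu)=u$. As $G\chi>0$ everywhere for nonzero $\chi\ge0$, it follows that $\theta=0$.

The function $v=u-g\int u\,d\gamma$ has mean zero and satisfies $v=G(wv)$. If $v\neq0$ it takes both signs, so $|v|<G(w|v|)$ almost everywhere. This is impossible, because both sides have the same inner product with $wg$.
\end{proof}

\begin{proposition}\label{prop:feedback}
Suppose that Assumption \ref{as:gordin} holds, and let $\delta_t\in(0,1)$ satisfy $\delta_t\to0$ and $t\delta_t\to\infty$. Let $\nu$ be tame, with function $q$. Under the online rule
\[
1-\lambda_T^2=\min\{q(Z_T)/C_T,\ \delta_T\},
\]
we have $\nu_N\Rightarrow\nu$ and $\E C_N=o(N)$.
\end{proposition}

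\begin{proof}
Since $\delta_t\to0$, condition \eqref{eq:large} holds. Put $x_T=C_T/N$, and define measures on $[0,2]\times\C^K$ by
\[
\Pi_N(A)=\EN[\ind_A(x_T,Y_T)],\qquad\Theta_N(A)=\E[x_{N+1}\ind_A(x_{N+1},Y_{N+1})].
\]
The $\Pi_N$ are tight by Proposition \ref{prop:nec} and Lemma \ref{lem:cob}. The $\Theta_N$ are tight by Lemma \ref{lem:balance} with $\phi=|z|^2$. Pass to any subsequence along which they converge weakly, to $\Pi$ and $\Theta$. The second marginal $\tilde\nu$ of $\Pi$ is the limit of $\nu_N$. It belongs to $\A$, so it has a density $\tilde g\in L^2(\gamma)$. Since $\Theta_N\{x<\epsilon\}\le\epsilon$, we have $\Theta\{x=0\}=0$. It suffices to show that $\Theta=0$ and $\tilde\nu=\nu$.

Fix $p\in(1,2)$ and $\psi\in C_c^\infty$. As $\kappa_T=\min\{q(Z_T),\delta_TC_T\}$ is bounded, \eqref{eq:C} gives, uniformly in $T\le N+1$,
\[
x_{T+1}^{p-1}-x_T^{p-1}=o(1),\qquad x_{T+1}^p-x_T^p=\frac pN\,x_T^{p-1}(1-\kappa_T)+o(1/N).
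\]
Apply Lemma \ref{lem:avg} with $a_T=x_{T+1}^{p-1}$ and sum by parts. This yields
\[
\E[x_{N+1}^p\psi(Y_{N+1})]=\EN\bigl[x_T^{p-1}\{L\psi(Y_T)+p(1-\kappa_T)\psi(Y_T)\}\bigr]+o(1).
\]
If $\kappa_T\ne q(Z_T)$, then $x_T\le\|q\|_\infty/(N\min_{t\le N}\delta_t)$. This bound tends to zero because $t\delta_t\to\infty$. We may therefore replace $\kappa_T$ by $q(Z_T)$. By Lemma \ref{lem:cob} and the continuity of $q$, we may then replace it by $q(Y_T)$. In the limit,
\[
\int x^{p-1}\psi(z)\,d\Theta=\int x^{p-1}\{L\psi+p(1-q)\psi\}(z)\,d\Pi .
\]
Letting $p\downarrow1$ gives
\[
\int\psi(z)\,d\Theta=\int_{\{x>0\}}\{L\psi+(1-q)\psi\}(z)\,d\Pi .
\]
The second marginal of the restriction of $\Pi$ to $\{x>0\}$ has a density $u\le\tilde g$. Lemma \ref{lem:rigid} therefore gives $\Theta=0$.

The first term in Lemma \ref{lem:balance} now vanishes in the limit when $\phi\in C_c^\infty$. Since $0\le\kappa_T\le q(Z_T)$, that lemma gives
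\[
0\le\int(\psi+L\psi)\,d\tilde\nu\le\int q\psi\,d\tilde\nu\qquad\text{for }0\le\psi\in C_c^\infty .
\]
Thus Lemma \ref{lem:rigid} applies to $u=\tilde g$, with a nonpositive $\theta$. Both $\tilde\nu$ and $\nu$ have mass one, so $\tilde\nu=\nu$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:gordin} holds.
\begin{enumerate}
\item[(a)] If an online rule satisfies $C_T\to\infty$ in probability and $Z_T\Rightarrow\nu$, then $\nu\in\A$.
\item[(b)] Let $\delta_t\in(0,1)$ satisfy $\delta_t\to0$ and $t\delta_t\to\infty$. For every $\nu\in\A$ there is an online rule with $1-\lambda_t^2\le\delta_t$ for all $t$ and $Z_T\Rightarrow\nu$.
\end{enumerate}
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{prop:nec}, since $Z_T\Rightarrow\nu$ implies $\nu_N\Rightarrow\nu$. For (b), we use random starting times to turn the averaged convergence of Proposition \ref{prop:feedback} into ordinary convergence. Let $d$ be the bounded Lipschitz metric on probability laws.

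\emph{Step 1: approximation.} By Lemma \ref{lem:structure}, choose tame laws $\nu^{(m)}\Rightarrow\nu$. Let $Z_t^m$ and $C_t^m$ be produced by the rule of Proposition \ref{prop:feedback} for $\nu^{(m)}$, with $\delta_t$ replaced by $\delta_t'=\min_{t\le u\le2t}\delta_u$. Choose $m(j)\to\infty$ so slowly that
\begin{equation}\label{eq:diag}
\sup_{N\ge j}\Bigl\{d\Bigl(\frac1N\sum_{t\le N}\Law(Z_t^{m(j)}),\,\nu\Bigr)+\frac{\E C_N^{m(j)}}N\Bigr\}\to0\qquad\text{as }j\to\infty .
\end{equation}
Taking differences, the average of $\Law(Z_t^{m(j)})$ over $2^{j-1}$ consecutive integers in $[2^{j-1},2^{j+2}]$ tends to $\nu$, uniformly in their position.

Since $\delta_t'\to0$, there are deterministic $n_j\to\infty$ with $C_t^m\ge n_j$ for all $m$ and all $t\ge2^{j-1}$. For such $t$ and $0\le l\le\ell$, recursion \eqref{eq:Z} gives
\begin{equation}\label{eq:slow}
|Z_{t+l}^m-Z_t^m|\le\frac\ell{n_j}|Z_t^m|+\frac1{\sqrt{n_j}}\sum_{u=t+1}^{t+\ell}|\xi_u| .
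\end{equation}

\emph{Step 2: auxiliary filters.} For each $\epsilon>0$, the set
\[
\mathcal B(\epsilon)=\{u\in\{0,1,2,\dots\}:\max_k|e^{i2\pi f_ku}-1|<\epsilon\}
\]
contains 0 and has bounded gaps, because rotations of a torus are uniformly recurrent. Choose $\epsilon_j\to0$ so slowly that the largest gap $\ell_j$ of $\mathcal B(\epsilon_j)$ is $o(\sqrt{n_j})$. For $j\ge1$, let $U_j^0$ be uniform on $\{1,\dots,2^{j-1}\}$ and let $V_j$ be uniform on $\{2^j,\dots,2^{j+1}-1\}$. Take all these variables independent of each other and of the stream. Let $U_j$ be the largest element of $\mathcal B(\epsilon_j)$ not exceeding $U_j^0$.

The $j$-th auxiliary filter runs rule $m(j)$ from scratch on $X_{U_j+1},X_{U_j+2},\dots$. Let $\lambda_t^{[j]}$ and $C_t^{[j]}$ be its forgetting factor and effective sample size after it has received $X_t$, and put
\[
Z_t^{[j]}=\bigl(C_t^{[j]}\bigr)^{-1/2}\sum_{u=U_j+1}^t\Bigl(\prod_{s=u}^{t-1}\lambda_s^{[j]}\Bigr)\xi_u .
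\]
By stationarity, given $U_j^0$, this has the law of $Z^{m(j)}_{t-U_j}$ with its $k$-th coordinate multiplied by $e^{-i2\pi f_kU_j}$. These multipliers are within $\epsilon_j$ of one. For $2^j\le t\le2^{j+2}$, Step 1 shows that the law of $Z^{m(j)}_{t-U_j^0}$ tends to $\nu$. By \eqref{eq:slow} with $\ell=\ell_j$, replacing $U_j^0$ by $U_j$ changes this variable by $o_P(1)$. Together with \eqref{eq:diag}, this gives
\begin{equation}\label{eq:aux}
d\bigl(\Law(Z_t^{[j]}),\nu\bigr)\to0,\qquad\E C_t^{[j]}=o(2^j),\qquad\text{uniformly for }2^j\le t\le2^{j+2}.
\end{equation}

\emph{Step 3: the rule.} Set $\lambda_t=1$ for $t<V_1$, and $\lambda_t=\lambda_t^{[j]}$ for $V_j\le t<V_{j+1}$. This is an online rule. In the latter range $t/2\le t-U_j\le t$, so $1-\lambda_t^2\le\delta'_{t-U_j}\le\delta_t$.

Fix $\epsilon\in(0,1/4)$, and for large $T$ let $E_j=\{V_j\le(1-2\epsilon)T,\ T<V_{j+1}\}$. These events are disjoint, and at most two of them are nonempty. An integer $t$ is one of the $V_j$ with probability at most $2/t$, so $\sum_j\Prob(E_j)\ge1-8\epsilon-o(1)$. Also, $E_j$ is independent of $Z_T^{[j]}$. By \eqref{eq:aux}, and because $\epsilon$ is arbitrary, it remains to prove that
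\begin{equation}\label{eq:couple}
(Z_T-Z_T^{[j]})\ind_{E_j}\to0\quad\text{in probability}
\end{equation}
whenever $j=j(T)$ is such that $E_j$ is nonempty. For such $j$ we have $2^j\le(1-2\epsilon)T$ and $T<2^{j+2}$.

Let $\tau$ be uniform on the integers in $[(1-2\epsilon)T,(1-\epsilon)T]$, independently of everything else. The law of $Z_\tau$ is at most $c\nu_T/\epsilon$, so $Z_\tau$ is tight by Proposition \ref{prop:nec}. The variables $Z_\tau^{[j]}$ and $Z_T^{[j]}$ are tight by \eqref{eq:aux}. On $E_j$ the two filters use the same forgetting factors from time $\tau$ to time $T$. Hence, on $E_j$,
\begin{equation}\label{eq:split}
Z_T=\sqrt\rho\,Z_\tau+\sqrt{1-\rho}\,Z^\circ,\qquad Z_T^{[j]}=\sqrt{\rho'}\,Z_\tau^{[j]}+\sqrt{1-\rho'}\,Z^\circ,
\end{equation}
where
\[
Z^\circ=\frac{\sum_{u>\tau}h_{T,u}\xi_u}{(\sum_{u>\tau}h_{T,u}^2)^{1/2}},\qquad\rho=\prod_{t=\tau+1}^T\Bigl(1-\frac1{C_t}\Bigr),\qquad\rho'=\prod_{t=\tau+1}^T\Bigl(1-\frac1{C_t^{[j]}}\Bigr).
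\]
Let $\mathcal I$ be the set of integers in $[(1-\epsilon/2)T,T]$. By the Cauchy--Schwarz inequality and \eqref{eq:aux},
\[
\sum_{t\in\mathcal I}\frac1{C_t^{[j]}}\ge\frac{|\mathcal I|^2}{\sum_{t\in\mathcal I}C_t^{[j]}}\to\infty\quad\text{in probability}.
\]
On $E_j$, monotonicity of the taper gives, for $t\in\mathcal I$,
\[
C_t\le\frac t{t-\tau}\sum_{u>\tau}h_{t,u}^2\le\frac2\epsilon\,C_t^{[j]} .
\]
Thus $\rho\ind_{E_j}$ and $\rho'$ tend to zero in probability. The second identity in \eqref{eq:split} shows that $Z^\circ\ind_{E_j}$ is tight. Subtracting the two identities gives \eqref{eq:couple}.
\end{proof}

\section{Calibration of the Whittle Likelihood Ratio}

\begin{lemma}\label{lem:extreme}
The laws $\nu_\pm$ in \eqref{eq:extreme} belong to $\A$. Under each of them, $\Lambda(|z|^2)$ is uniform on $(0,1)$.
\end{lemma}

\begin{proof}
Let $g(z)=\pm(|z|^2-K)$, so that $Lg=-g$. Since $e^{-|z|^2}L\psi=\frac14\operatorname{div}(e^{-|z|^2}\nabla\psi)$, Green's formula gives, for $0\le\psi\in C_c^\infty$,
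\[
\int_{\{g>0\}}(\psi+L\psi)\,g\,d\gamma=\frac{e^{-K}}{4\pi^K}\int_{\{|z|^2=K\}}\psi\,|\nabla g|\,d\sigma\ge0,
\]
where $\sigma$ is surface measure. Thus $\nu_\pm\in\A$.

Under $\nu_\pm$, the variable $r=|z|^2$ lies on one side of $K$. Its density there is proportional to $|r-K|r^{K-1}e^{-r}$, and hence to $|\Lambda'(r)|$. On each side of $K$, the function $\Lambda$ is a monotone map onto $(0,1)$.
\end{proof}

\begin{theorem}\label{thm:p}
Suppose that Assumption \ref{as:gordin} holds.
\begin{enumerate}
\item[(a)] Every online rule with $C_T\to\infty$ in probability satisfies \eqref{eq:p}.
\item[(b)] For $(\delta_t)$ as in Theorem \ref{thm:main}, there are online rules with $1-\lambda_t^2\le\delta_t$ under which $\Lambda(R_T)$ converges to the uniform law on $(0,1)$. They can be chosen so that $\Prob(R_T>K)\to1$, or so that $\Prob(R_T<K)\to1$.
\item[(c)] Let $\mathcal R_\delta$ be the set of online rules with $1-\lambda_t^2\le\delta$ for all $t$. For $0<\alpha<1$,
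\[
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\mathcal R_\delta}\ \frac1N\sum_{T=1}^N\Prob\{\Lambda(R_T)\le\alpha\}=\alpha .
\]
\item[(d)] If $K=1$, then $\{\int|z|^2d\nu:\nu\in\A\}=[3-e,\,3]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Proposition \ref{prop:nec}. Part (b) follows from Theorem \ref{thm:main} and Lemma \ref{lem:extreme}.

For (c), the lower bound follows from (b) with $\delta_t=\delta t^{-1/2}$. Every rule in $\mathcal R_\delta$ satisfies $C_T\ge\{1-(1-\delta)^T\}/\delta\ge T/(1+\delta T)$, that is, $1/C_T\le\delta+1/T$. If the upper bound failed, we could choose $\delta\to0$, $N\to\infty$ and rules in $\mathcal R_\delta$ along which \eqref{eq:large} holds and \eqref{eq:p} fails. This contradicts Proposition \ref{prop:nec}, in which the rule may depend on $N$.

For (d), write
\[
\int|z|^2d\nu=1+\int_1^\infty\nu\{|z|^2>x\}\,dx-\int_0^1\nu\{|z|^2\le x\}\,dx .
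\]
By \eqref{eq:tail}, the two integrals are at most $\int_1^\infty xe^{1-x}dx=2$ and $\int_0^1xe^{1-x}dx=e-2$ respectively. The mean therefore lies in $[3-e,3]$. The endpoints are attained by $\nu_-$ and $\nu_+$, and $\A$ is convex.
\end{proof}

\end{document}
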